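\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\net}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}

\title{How Low is the Rank of a Nice Latent Variable Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common explanation for low rank structure in data is that the entries of a data matrix are values of a smooth function of bounded latent variables. Udell and Townsend proved that an $m\times n$ matrix from such a ``nice'' model is within entrywise error $\epsilon$ of a matrix of rank $\mathcal O(\log(m+n)/\epsilon^2)$. The best known constant in this bound is exponential in the dimension $N$ of the latent variables. Here, we find the true dependence on $N$. If the latent variables lie in a ball of radius $R$ and the partial derivatives of order $k$ are bounded by $M^k$, then rank $2+2\log(2\min(m,n))\,e^{2MR\sqrt N}/\epsilon^2$ suffices, and the logarithm can be replaced by a factor independent of $m$ and $n$. For fixed $MR$, we construct models that attain this bound up to a polynomial factor in $N$, so the exponent $2MR\sqrt N$ is sharp, including its constant. When the function is smooth in both variables, the sharp dependence on the tolerance improves to $1/\epsilon$. We also determine the logarithm of the worst-case rank asymptotically for arbitrarily small tolerances.
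\end{abstract}

\section{Introduction}
Tables of ratings, word counts, and gene expression levels are routinely compressed by low rank factorizations. Udell and Townsend~\cite{UT} proposed a reason why this works so often. Suppose that $X_{ij}=f(\alpha_i,\beta_j)$, where the latent variables $\alpha_i$ and $\beta_j$ lie in a ball of radius $R$ in $\reals^N$, and the partial derivatives of $f$ of order $k$ in $\beta$ are at most $CM^k\|f\|$. They call such a model \emph{nice}. Their main theorem approximates every entry of $X\in\reals^{m\times n}$ to within $\epsilon\|f\|$ by a matrix of rank $\mathcal O(\log(m+n)/\epsilon^2)$.

The content of this theorem lies in its hidden constant. For fixed $N$, a Taylor expansion already gives a rank that does not depend on $m$ and $n$, so the case of interest is that of large $N$. Budzinskiy~\cite{Bud} observed that the estimates for the constants in~\cite{UT} exceed $N^N$. For $R=1$, he improved the rank to
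\begin{equation}\label{eq:bud}
\left\lceil 9\log(3mn)\,\frac{C^2}{\epsilon^2}\,e^{N(1+M^2)}\right\rceil .
\end{equation}
This is informative for an $n\times n$ matrix only if $N=\mathcal O(\log n)$. One would like to know how much of the growth in $N$ is real.

The answer is simplest to state when only $N$ and $\epsilon$ vary.
\addtocounter{theorem}{-1}
\begin{theorem}\label{thm:simple}
Fix $R,M>0$ and $C\geq1$. Let $r_N(\epsilon)$ be the least rank that suffices to approximate every matrix, of any size, from every nice model with parameters $(N,R,C,M)$ to within entrywise error $\epsilon\|f\|$. There is a $c>0$, depending only on $MR$ and $C$, such that
\[
\frac{c}{N\log N}\cdot\frac{e^{2MR\sqrt N}}{\epsilon^2}\;\leq\; r_N(\epsilon)\;\leq\;\frac{N\log N}{c}\cdot\frac{e^{2MR\sqrt N}}{\epsilon^2}
\]
for all sufficiently large $N$ and all $N^{-MR\sqrt N/10}\leq\epsilon\leq 1/300$.
\end{theorem}

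Informally:
\begin{center}
\emph{``The price of $N$ latent dimensions is a factor $e^{2MR\sqrt N}$ in the rank.''}
\end{center}
Our main upper bound, Theorem~\ref{thm:upper}, holds for all values of the parameters and is never larger than~\eqref{eq:bud}. For $N=100$ and $M=R=1$, it replaces the factor $e^{200}$ by $e^{20}$. Theorem~\ref{thm:double} improves $\log(m+n)/\epsilon^2$ to $\sqrt{\log(m+n)}/\epsilon$ when $f$ is smooth in both variables. Theorem~\ref{thm:lower} gives matching lower bounds for both results, and Theorem~\ref{thm:all} covers smaller tolerances and growing values of $MR$.

The upper bounds come from a rescaling of the Taylor factorization of~\cite{UT}, and their proofs are short. Most of the work is in showing that nothing better is possible. For this we superpose about $e^{2MR\sqrt N}$ Riesz products, with signs chosen so that every partial derivative of the sum stays bounded on the whole ball.

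These results locate the point at which smoothness stops explaining low rank. For $n\times n$ matrices, this happens at the latent dimension $N=(\log n)^2/(2MR)^2$. Below it, every nice model has $\epsilon$-rank at most $n^{1-\Omega(1)}$. Above it, some nice models have $\epsilon$-rank proportional to $n$ (see Corollary~\ref{cor:threshold}).

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or tensor and the supremum norm of a function. The norms $\|\cdot\|_{\max}$ and $\|\cdot\|_F$ are the maximum absolute entry and Frobenius norms, and $B$ is the closed Euclidean unit ball in $\reals^N$. Logarithms are natural, and $c_0,c_1,c_2$ are positive absolute constants.

\section{Background material}\label{sec:background}
We collect the definitions and two standard tools.

\subsection{The $\epsilon$-rank of a matrix}
\begin{definition}
For $X\in\reals^{m\times n}$ and $\epsilon>0$, the $\epsilon$-rank of $X$ is
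\[
\rank_\epsilon(X)=\min\{\rank(Y):\|X-Y\|_{\max}\leq\epsilon\}.
\]
\end{definition}
Deleting a row or a column cannot increase the $\epsilon$-rank, and decreases it by at most one. Our lower bounds use the following well-known spectral criterion (see, e.g.,~\cite{KS}).

\begin{lemma}\label{lem:spectral}
Suppose that $X\in\reals^{m\times n}$ has at least $h>0$ singular values that are at least $\sigma$. If $\epsilon<\sigma\sqrt{h/(2mn)}$, then $\rank_\epsilon(X)>h/2$.
\end{lemma}
\begin{proof}
If $\rank(Y)\leq h/2$, then $mn\|X-Y\|_{\max}^2\geq\|X-Y\|_F^2\geq h\sigma^2/2$ by the Eckart--Young theorem.
\end{proof}

\subsection{Latent variable models}
A latent variable model (LVM) consists of a continuous function $f\not\equiv0$ and two distributions $\mathcal A$ and $\mathcal B$. It generates the matrices $X_{ij}=f(\alpha_i,\beta_j)$, where the $\alpha_i\sim\mathcal A$ and $\beta_j\sim\mathcal B$ are independent.

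\begin{definition}\label{def:nice}
Following~\cite{UT}, an LVM is \emph{nice} with parameters $(N,R,C,M)$ if $\mathcal A$ and $\mathcal B$ are supported in $RB\subset\reals^N$, the function $f:RB\times RB\to\reals$ is smooth in $\beta$, and
\[
\|\partial_\beta^\mu f\|\leq CM^{|\mu|}\|f\|\qquad\text{for all multi-indices }\mu .
\]
We call it \emph{doubly nice} if $f$ is smooth and $\|\partial_\alpha^\nu\partial_\beta^\mu f\|\leq CM^{|\nu|+|\mu|}\|f\|$ for all $\nu$ and $\mu$.
\end{definition}

We take $M,R>0$ and use the abbreviations
\[
t=MR,\qquad s=t\sqrt N,\qquad \tau=t/\sqrt N,
\]
so that $s=\tau N$ and $t^2=\tau s$. We also write
\[
p_k=\frac{s^k}{k!},\qquad E_K=\sum_{k\geq K}p_k,\qquad D_k=\binom{N+k}{k},\qquad D_{-1}=0.
\]
Thus $E_0=e^s$, and $D_k$ is the dimension of the space of polynomials of degree at most $k$ on $\reals^N$.

Rescaling the latent variables turns $(R,M)$ into $(1,t)$, so in all proofs we assume that $R=1$. After division by $C\|f\|$, each function $f(\alpha,\cdot)$ of a nice LVM then belongs to
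\[
\F=\{g\in C^\infty(B):\ \|\partial^\mu g\|\leq t^{|\mu|}\text{ for all }\mu\}.
\]

\subsection{Compressing inner products}
In place of the Johnson--Lindenstrauss Lemma we use the dual form of the ``low $M^*$ estimate''~\cite{PT,Gordon}, which does not need to count the vectors being compressed. For vectors $v_1,\ldots,v_n$ in a real Hilbert space, let $\gamma$ be a standard Gaussian vector in their span. Their \emph{Gaussian width} is $w=\E\max_j|\langle\gamma,v_j\rangle|$.

\begin{lemma}\label{lem:compress}
Let $X_{ij}=\langle u_i,v_j\rangle$, where $\|u_i\|\leq U$ and the $v_j$ have Gaussian width $w$. Then $\rank_\delta(X)\leq 2+U^2w^2/\delta^2$ for every $\delta>0$.
\end{lemma}
\begin{proof}
We may assume that $X\neq0$. After projecting the $u_i$, we may also assume that the space is $\reals^d$ and is spanned by the $v_j$. Let $V$ be the convex hull of the vectors $\pm v_j$, and set
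\[
\Omega=\{z:\|z\|=1,\ (\delta/U)z\in V\},\qquad r=\lceil U^2w^2/\delta^2\rceil+1 .
\]
Gordon's theorem~\cite{Gordon} states that, for a nonempty closed subset $\Omega$ of the unit sphere and an $r\times d$ standard Gaussian matrix $\Gamma$,
\[
\E\min_{z\in\Omega}\|\Gamma z\|\geq\frac{r}{\sqrt{r+1}}-\E\max_{z\in\Omega}\langle\gamma,z\rangle .
\]
Here, the right side exceeds $\sqrt{r-1}-Uw/\delta\geq0$. Hence some $r\times d$ matrix $\Gamma$ has a kernel that misses $\Omega$. This is also true if $\Omega$ is empty. Every vector in $V\cap\ker\Gamma$ then has length at most $\delta/U$.

Give $\reals^d$ the norm whose unit ball is $V$. The functional $\langle u_i,\cdot\rangle$ has norm at most $\delta$ on $\ker\Gamma$. By the Hahn--Banach theorem, it agrees on $\ker\Gamma$ with some $\langle z_i,\cdot\rangle$ such that $|\langle z_i,v_j\rangle|\leq\delta$ for all $j$. The vectors $u_i-z_i$ lie in the row space of $\Gamma$. So $Y_{ij}=\langle u_i-z_i,v_j\rangle$ has rank at most $r$, and $\|X-Y\|_{\max}\leq\delta$.
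\end{proof}

We need two estimates of the width. If $\|v_j\|^2\leq E$ for all $j$, then the usual bound on a maximum of Gaussians gives
\begin{equation}\label{eq:width1}
w^2\leq 2E\log(2n).
\end{equation}
Suppose that moreover $v_j=v(x_j)$ with $x_j\in B$, where $\|v(x)\|^2\leq E$ and $\|v(x)-v(y)\|\leq\ell\sqrt E\,\|x-y\|$ on $B$. The set $\{\pm v(x):x\in B\}$ is covered by $2(1+2\ell/\eta)^N$ balls of radius $\eta\sqrt E$. Dudley's entropy integral~\cite[Ch.~8]{Ver} therefore gives, with an absolute constant,
\begin{equation}\label{eq:width2}
w^2=\mathcal O\bigl(EN\log(2+\ell)\bigr).
\end{equation}

\section{Related work}
\subsection{Bounds on $\epsilon$-rank}
Random projection turns a factorization with short vectors into a low rank entrywise approximation. This idea appears in the work of Srebro and Shraibman~\cite{SS} and of Alon, Lee, Shraibman, and Vempala~\cite{ALSV}. Udell and Townsend~\cite{UT} combined it with a Taylor expansion, and our upper bound keeps their two-step plan. Sharper forms of the Johnson--Lindenstrauss Lemma~\cite{AK,Jain} act on the logarithmic factor in such bounds. They do not affect the lengths of the vectors, which carry the dependence on $N$.

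The closest paper to ours is that of Budzinskiy~\cite{Bud}. Besides~\eqref{eq:bud}, which is his Theorem~2.3, he records a Taylor bound that is independent of $m$ and $n$ and exponential in $N$. He also proves bounds independent of $N$ for three special families: smooth functions of the inner product, smooth functions of the squared distance, and shift-invariant positive-definite kernels. Theorem~\ref{thm:lower} shows that no bound of that kind holds for all nice models.

\subsection{Approximation of smooth functions of many variables}
Vyb\'iral~\cite[\S2.2]{Vyb} analyzes Taylor truncation on Euclidean balls. Applied to $\F$, his argument gives the rank $D_k$ with $k=\lceil\max(e^2s,\log(1/\epsilon))\rceil$. For fixed $t$ and $\epsilon$ this is $\exp(\Theta(\sqrt N\log N))$, which already improves on~\eqref{eq:bud} for large $N$. Our upper bound removes the factor $\log N$ from this exponent.

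In the other direction, Novak and Wo\'zniakowski~\cite{NW} prove a lower bound of $2^{\lfloor N/2\rfloor}$ for approximating functions on the unit cube with all partial derivatives bounded by one. Their argument gives about $2^{s}$ on the cube inscribed in our ball, with the derivatives controlled only on that cube. Our lower bound is about $e^{2s}/\epsilon^2$, with the derivatives controlled on the whole ball.

Two devices that we use are standard in the theory of Kolmogorov widths~\cite{Pinkus}. One is to keep the low order terms of an expansion and compress the rest. The other is to follow a truncated singular value decomposition by a width estimate in the uniform norm; see~\cite{Tem} for a recent use with kernels of mixed smoothness. Our hard functions are sums of narrow peaks at random binary patterns. They resemble the energy functions of exponential associative memories~\cite{DHLUV}, whose analysis also weighs one peak against the fluctuations caused by the others.

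\section{Any nice latent variable model has rank at most about $e^{2MR\sqrt N}$}\label{sec:upper}
Our main upper bound has a free parameter $K$, the number of Taylor degrees that are kept exactly. For a sufficiently large absolute constant $c_1$, let
\[
\Lambda_K=\min\bigl\{2\log(2\min(m,n)),\ c_1N\log(2+s+K)\bigr\}.
\]

\begin{theorem}\label{thm:upper}
Let $X\in\reals^{m\times n}$ come from a nice LVM with parameters $(N,R,C,M)$, and let $0<\epsilon<1$. Then
\begin{equation}\label{eq:main}
\rank_{\epsilon\|f\|}(X)\leq 2+\Lambda_0\,\frac{C^2}{\epsilon^2}\,e^{2MR\sqrt N}.
\end{equation}
More generally, for every integer $K\geq0$,
\begin{equation}\label{eq:mainK}
\rank_{\epsilon\|f\|}(X)\leq 2+D_{K-1}+\Lambda_K\,\frac{C^2E_K^2}{\epsilon^2}.
\end{equation}
\end{theorem}

A Taylor term of degree $k$ pairs a tensor of derivatives, whose norm can be as large as $s^k$, with the tensor $x^{\otimes k}$, whose norm is at most one. The gain over earlier bounds comes from equalizing these two norms separately in each degree. We state this step as a lemma.

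\begin{lemma}[Balanced factorization]\label{lem:balanced}
Let $K\geq0$. There are maps $u$ and $v$, from $\F$ and from $B$ into a Hilbert space, such that for every $g\in\F$ the function $g(x)-\langle u(g),v(x)\rangle$ is a polynomial of degree less than $K$ (zero if $K=0$), and
\[
\|u(g)\|^2\leq E_K,\qquad\|v(x)\|^2\leq E_K,\qquad\|v(x)-v(y)\|^2\leq2(s+K+1)^2E_K\|x-y\|^2 .
\]
\end{lemma}
\begin{proof}
At every point of $B$, the tensor $\nabla^kg$ has $N^k$ entries of size at most $t^k$, so its norm is at most $s^k$. The Lagrange remainder of order $k$ is therefore at most $p_k$, which tends to zero. Hence $g(x)=\sum_{k\geq0}\langle\nabla^kg(0),x^{\otimes k}\rangle/k!$ on $B$. Set
\begin{equation}\label{eq:features}
u(g)=\bigoplus_{k\geq K}\sqrt{p_k}\,\frac{\nabla^kg(0)}{s^k},\qquad v(x)=\bigoplus_{k\geq K}\sqrt{p_k}\,x^{\otimes k}.
\end{equation}
The inner product of these vectors is the part of the series with $k\geq K$, and both have squared norm at most $E_K$.

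For the last claim, use $\|x^{\otimes k}-y^{\otimes k}\|\leq k\|x-y\|$. Since $k(k-1)p_k=s^2p_{k-2}$ for $k\geq K+2$, we have $\sum_{k\geq K}k(k-1)p_k\leq(s^2+K(K+1))E_K$. The inequality $k^2\leq2k(k-1)+1$ then gives $\sum_{k\geq K}k^2p_k\leq2(s+K+1)^2E_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $g_i=f(\alpha_i,\cdot)/(C\|f\|)\in\F$ and $\delta=\epsilon/C$. By Lemma~\ref{lem:balanced}, $X/(C\|f\|)$ is the sum of a matrix of rank at most $D_{K-1}$ and the matrix with entries $\langle u(g_i),v(\beta_j)\rangle$. Apply Lemma~\ref{lem:compress} with $U^2=E_K$ to the second matrix or to its transpose. By~\eqref{eq:width1} and~\eqref{eq:width2}, one of these two choices has $w^2\leq\Lambda_KE_K$. This proves~\eqref{eq:mainK}, and~\eqref{eq:main} is the case $K=0$.
\end{proof}

\subsection{Piecewise nice and symmetric latent variable models}
The proof applies to any choice of the points $\alpha_i$ and $\beta_j$. In particular, Theorem~\ref{thm:upper} holds for the symmetric models $X_{ij}=f(\alpha_i,\alpha_j)$.

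The block construction of~\cite{UT} for piecewise models also carries over. Suppose that the domain is partitioned into finitely many product sets $\mathcal A_\ell\times\mathcal B_\ell$, on each of which $f$ agrees with a function $f_\ell$ that is nice with parameters $(N,R,C,M)$. Suppose that each $\alpha$ lies in at most $L_1$ of the $\mathcal A_\ell$, and each $\beta$ in at most $L_2$ of the $\mathcal B_\ell$. Use one copy of~\eqref{eq:features} with $K=0$ for each piece, and set the $\ell$th block of $u$ or $v$ to zero outside $\mathcal A_\ell$ or $\mathcal B_\ell$, respectively. The squared norms are then at most $L_1e^s$ and $L_2e^s$. So the error $\epsilon\max_\ell\|f_\ell\|$ is achieved with rank at most
\[
2+2L_1L_2\log(2\min(m,n))\,\frac{C^2}{\epsilon^2}\,e^{2MR\sqrt N}.
\]

\subsection{Doubly nice latent variable models}
Smoothness in both variables replaces the factor $\Lambda_0C^2/\epsilon^2$ by twice its square root.

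\begin{theorem}\label{thm:double}
Let $X\in\reals^{m\times n}$ come from a doubly nice LVM with parameters $(N,R,C,M)$, and let $0<\epsilon<1$. Then
\[
\rank_{\epsilon\|f\|}(X)\leq2+2\sqrt{\Lambda_0}\,\frac C\epsilon\,e^{2MR\sqrt N}.
\]
\end{theorem}
\begin{proof}
Let $\phi=f/(C\|f\|)$ and $\delta=\epsilon/C$, and take $v$ from~\eqref{eq:features} with $K=0$. Expanding in each variable in turn gives $\phi(x,y)=\langle v(x),Jv(y)\rangle$, where $J$ is the operator with blocks
\[
J_{kl}=\sqrt{p_kp_l}\;s^{-k-l}\,\nabla_x^k\nabla_y^l\phi(0,0).
\]
The squared Hilbert--Schmidt norm of $J$ is at most $\sum_{k,l}p_kp_l=e^{2s}$. So for each integer $r\geq0$, the singular value decomposition writes $J$ as an operator of rank at most $r$ plus an operator $J'$ of norm at most $e^s/\sqrt{r+1}$.

Apply Lemma~\ref{lem:compress} to the matrix $\langle v(\alpha_i),J'v(\beta_j)\rangle$ or to its transpose, absorbing $J'$ into the vectors $u_i$. We may take $U^2=e^{3s}/(r+1)$ and $w^2\leq\Lambda_0e^s$. With $z=\sqrt{\Lambda_0}\,e^{2s}/\delta$, the total rank is at most $r+2+z^2/(r+1)$. Now choose $r=\lfloor z\rfloor$.
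\end{proof}

\section{Some nice latent variable models need this rank}\label{sec:lower}
The constructions in this section assume that $N\geq2$ and
\begin{equation}\label{eq:range}
18\log N\leq s\leq N/100 .
\end{equation}
For fixed $MR$, this holds for all large $N$. It implies that $\tau\leq1/100$, $N>1200$, and $s>120$. Set $H=N\log(2+8s)$, so that $N\leq H\leq N^2$.

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:range}, and let $\tau^{s/4}\leq\epsilon\leq1/300$. For all $m,n\geq1$, there is a nice LVM with parameters $(N,R,1,M)$ and $0\leq f\leq1=\|f\|$ whose $m\times n$ matrix satisfies
\begin{equation}\label{eq:lower}
\rank_\epsilon(X)\geq c_0\min\Bigl\{m,\ n,\ \frac{e^{2MR\sqrt N-2M^2R^2}}{H\epsilon^2}\Bigr\}
\end{equation}
with probability at least $0.99$. The same statement holds for a doubly nice LVM, with $\rank_{\epsilon^2}(X)$ on the left side.
\end{theorem}

For fixed $MR$, the first assertion matches Theorem~\ref{thm:upper} and the second matches Theorem~\ref{thm:double}, up to polynomial factors in $N$.

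The building blocks are the Riesz products
\[
\psi_a(x)=\prod_{l=1}^N(1+ta_lx_l),\qquad a\in\{\pm1\}^N .
\]
On $B$, the function $\psi_a$ has a peak of height about $e^s$ at $a/\sqrt N$. At any fixed point, however, its root mean square over $a$ is at most $e^{t^2/2}$. This leaves room to add about $e^{2s}$ such functions with random signs before the fluctuations reach the height of one peak.

The proof has three steps. We first choose patterns $a$ for which this picture is valid for all points and all derivatives at once. We then use the peaks to store a Hadamard matrix. Finally, we turn the resulting matrix into an LVM.

\subsection{Choosing the patterns}
Write $a^S=\prod_{l\in S}a_l$ for $S\subset\{1,\ldots,N\}$, and define
\[
P=(1+\tau)^N,\qquad Q=e^{t^2},\qquad W_k=\sum_{l=k}^N\binom Nl\tau^l .
\]
Note that $e^{s-t^2/2}\leq P\leq e^s$. For $x\in B$, we have
\begin{equation}\label{eq:riesz}
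|\psi_a(x)|\leq P,\qquad|\psi_a(x)|\leq e^{t\langle a,x\rangle+t^2/2},\qquad\E_a\,\psi_a(x)^2=\prod_l(1+t^2x_l^2)\leq Q,
\end{equation}
where $a$ is uniform in the expectation. The first bound follows from the arithmetic--geometric mean inequality and $\sum_l|x_l|\leq\sqrt N$. The second follows from $(1+y)^2\leq e^{2y+y^2}$.

A partial derivative of $\psi_a$ vanishes if it repeats a variable. The remaining ones are
\begin{equation}\label{eq:deriv}
\partial^S\psi_a(x)=t^{|S|}a^S\psi_a(x^{(S)}),
\end{equation}
where $x^{(S)}\in B$ is $x$ with the coordinates in $S$ set to zero. Given patterns $a_1,\ldots,a_q\in\{\pm1\}^N$, write $\psi_i=\psi_{a_i}$, and for $z\in\reals^q$ define
\[
\|z\|_*=\max_S\,\max_{x\in B}\Bigl|\sum_{i=1}^qz_ia_i^S\psi_i(x)\Bigr| .
\]
By~\eqref{eq:deriv}, if $\|z\|_*\leq1$, then $\sum_iz_i\psi_i\in\F$.

Fix a $1/(2s)$-net $\net\subset B$ with $|\net|\leq(1+4s)^N$. There are at most $e^H$ pairs $(S,x)$ with $x\in\net$. Multiplying $a^S$ by a coordinate of $a$ gives $a^{S'}$ for another set $S'$. So by~\eqref{eq:deriv}, every first partial derivative of $\sum_iz_ia_i^S\psi_i$ is at most $t\|z\|_*$ on $B$, and this function is $s\|z\|_*$-Lipschitz. Moving to a nearest net point changes its value by at most $\|z\|_*/2$. Hence
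\begin{equation}\label{eq:net}
\|z\|_*\leq2\max_S\,\max_{x\in\net}\Bigl|\sum_iz_ia_i^S\psi_i(x)\Bigr| .
\end{equation}

\begin{lemma}[Good patterns]\label{lem:patterns}
Assume~\eqref{eq:range}. Let $0\leq k\leq N$ and $q\geq1$ be integers with
\begin{equation}\label{eq:q}
q\leq\min\Bigl\{\frac{e^{N/16}}2,\ \frac{W_k}{64\tau^k}\Bigr\},
\end{equation}
and put $A=7(P+\sqrt{qQH})$. There are $a_1,\ldots,a_q\in\{\pm1\}^N$ with the following properties.
\begin{enumerate}
\item[(i)] The symmetric matrix $G_{ij}=\psi_i(a_j/\sqrt N)$ has at least $3q/4$ eigenvalues that are at least $W_k/2$.
\item[(ii)] For every set $\mathcal H\subset[-1,1]^q$ of at most $e^H$ vectors, there is a $\sigma\in\{\pm1\}^q$ such that $\|(\sigma_ih_i)_{i=1}^q\|_*\leq A$ for all $h\in\mathcal H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the $a_i$ independently and uniformly. Let $b=e^{7s/8+t^2/2}$. By~\eqref{eq:range},
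\[
b/P\leq e^{-s/8+\tau s}\leq e^{-s/9}\leq N^{-2},\qquad\text{so}\qquad bH\leq P .
\]
We exclude three events.

\emph{Separation.} By Hoeffding's inequality, $\langle a_i,a_j\rangle\leq N/2$ for all $i\neq j$, except with probability at most $\frac12q^2e^{-N/8}\leq1/8$. In that case $\|a_i+a_j\|\leq\sqrt{3N}<\frac74\sqrt N$. So for each $x\in B$, at most one index has $\langle a_i,x\rangle>\frac78\sqrt N$. By~\eqref{eq:riesz}, there is an index $i(x)$ such that $|\psi_i(x)|\leq b$ for all $i\neq i(x)$.

\emph{Fluctuations.} Fix $x\in\net$, and let $Y_i=\min\{\psi_i(x)^2/b^2,1\}$. Since $0\leq Y_i\leq1$, we have $\E e^{Y_i}\leq1+2\E Y_i\leq e^{2Q/b^2}$. Markov's inequality shows that $\sum_iY_i>2qQ/b^2+H$ with probability at most $e^{-H}$. The union of these events over $\net$ has probability at most $2^{-N}$. Outside this union and the previous event,
\begin{equation}\label{eq:energy}
\sum_{i\neq i(x)}\psi_i(x)^2\leq2qQ+b^2H\qquad\text{for all }x\in\net .
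\end{equation}

\emph{Spectrum.} Expanding the product gives $G_{ij}=\sum_S\tau^{|S|}a_i^Sa_j^S$, where each $S$ contributes a positive semidefinite matrix. The terms with $|S|\geq k$ add up to $W_kI+Z$, where $Z$ has zero diagonal. Thus $G\succeq W_kI+Z$. For $i\neq j$, the random variables $a_i^Sa_j^S$ are orthonormal, so
\[
\E Z_{ij}^2=\sum_{|S|\geq k}\tau^{2|S|}\leq\tau^kW_k .
\]
By~\eqref{eq:q}, $\E\|Z\|_F^2\leq qW_k^2/64$. Hence $\|Z\|_F^2\leq qW_k^2/16$, except with probability at most $1/4$. In that case at most $q/4$ eigenvalues of $Z$ lie below $-W_k/2$, which gives~(i).

The three probabilities sum to less than one, so we can fix patterns that avoid all three events. To prove~(ii), choose $\sigma$ uniformly. For fixed $h\in\mathcal H$, $S$, and $x\in\net$, Hoeffding's inequality and~\eqref{eq:energy} give
\[
\Bigl|\sum_{i\neq i(x)}\sigma_ih_ia_i^S\psi_i(x)\Bigr|\leq\sqrt{6H(2qQ+b^2H)},
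\]
except with probability at most $2e^{-3H}$. There are at most $e^{2H}$ triples $(h,S,x)$, so some $\sigma$ works for all of them. The omitted term is at most $P$ in absolute value. Each full sum is therefore at most
\[
P+\sqrt{12qQH}+\sqrt6\,bH\leq\tfrac72\bigl(P+\sqrt{qQH}\bigr)=A/2
\]
in absolute value, and~\eqref{eq:net} completes the proof.
\end{proof}

\subsection{Storing a Hadamard matrix}
\begin{lemma}[Hard matrices]\label{lem:hard}
In the setting of Lemma~\ref{lem:patterns}, suppose that $q$ is a power of two, and let $x_j=a_j/\sqrt N$.
\begin{enumerate}
\item[(a)] There are $g_1,\ldots,g_q\in\F$ such that $\rank_\delta\bigl(g_i(x_j)\bigr)>q/4$ whenever $\delta<W_k/(4A)$.
\item[(b)] There is a polynomial $\phi$, with $|\partial_x^\nu\partial_y^\mu\phi|\leq t^{|\nu|+|\mu|}$ on $B\times B$ for all $\nu$ and $\mu$, such that $\rank_\delta\bigl(\phi(x_i,x_j)\bigr)>q/4$ whenever $\delta<(W_k/(4A))^2$.
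\end{enumerate}
\end{lemma}
\begin{proof}
By property~(i), there is a subspace $V\subset\reals^q$ of dimension at least $3q/4$ on which $\|Gz\|\geq W_k\|z\|/2$.

(a) Apply property~(ii) to the rows of a $q\times q$ Hadamard matrix, and multiply its columns by the resulting signs. This gives a matrix $\Theta$ with $\Theta^T\Theta=qI$, each row of which has $\|\cdot\|_*\leq A$. Hence the functions $g_i=A^{-1}\sum_l\Theta_{il}\psi_l$ belong to $\F$. The matrix $(g_i(x_j))$ equals $\Theta G/A$, so at least $q/2$ of its singular values are at least $\sqrt q\,W_k/(2A)$. Apply Lemma~\ref{lem:spectral} with $h=q/2$.

(b) For each set $S'$ and each $y\in\net$, the vector $\bigl(A^{-1}\sum_l\Theta_{il}a_l^{S'}\psi_l(y)\bigr)_{i=1}^q$ lies in $[-1,1]^q$. There are at most $e^H$ such vectors. Apply property~(ii) to them, and multiply the rows of $\Theta$ by the resulting signs to obtain $\Theta'$. Then
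\[
\Bigl|\sum_{i,l}\Theta'_{il}\,a_i^S\psi_i(x)\,a_l^{S'}\psi_l(y)\Bigr|\leq A^2\qquad\text{for all }S,\ S',\ x\in B,\ y\in\net .
\]
For fixed $S$ and $x$, inequality~\eqref{eq:net} extends this to all $y\in B$, with $2A^2$ on the right. By~\eqref{eq:deriv}, the polynomial
\[
\phi(x,y)=\frac1{2A^2}\sum_{i,l}\Theta'_{il}\psi_i(x)\psi_l(y)
\]
satisfies the required derivative bounds. Its matrix of values is $G\Theta'G/(2A^2)$. The subspace $\{z\in V:\Theta'Gz\in V\}$ has dimension at least $q/2$, and on it $\|G\Theta'Gz\|\geq\sqrt q\,W_k^2\|z\|/4$. Apply Lemma~\ref{lem:spectral} with $h=q/2$ once more.
\end{proof}

\subsection{From hard matrices to latent variable models}\label{sec:tolvm}
Any finite list of functions $g_i\in\F$ and points $x_j\in B$ can be placed in a nice model. Choose distinct points $y_i\in B$ and continuous functions $\chi_i:B\to[0,1]$ with disjoint supports and $\chi_i(y_i)=1$. Let $\phi(\alpha,\beta)=\sum_i\chi_i(\alpha)g_i(\beta)$ and
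\begin{equation}\label{eq:shift}
f=1+\tfrac12(\phi-\max\phi).
\end{equation}
Then $0\leq f\leq1=\|f\|$, and $f$ is nice with $C=1$. Since a constant matrix has rank at most one,
\begin{equation}\label{eq:transfer}
\rank_\epsilon\bigl(f(y_i,x_j)\bigr)\geq\rank_{2\epsilon}\bigl(\phi(y_i,x_j)\bigr)-1\qquad\text{for every }\epsilon>0 .
\end{equation}
If we instead use the polynomial $\phi$ of Lemma~\ref{lem:hard}(b) and $y_i=x_i$, then~\eqref{eq:shift} is doubly nice with $C=1$, and~\eqref{eq:transfer} still holds.

We can now prove the lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
\[
q_*=\min\Bigl\{\frac m8,\ \frac n8,\ \frac{P^2}{300^2\epsilon^2QH}\Bigr\}.
\]
Since $P^2/Q\geq e^{2s-2t^2}$, it is enough to obtain rank at least $q_*/32$. If $q_*<16$, take $f\equiv1$. Otherwise, let $q\geq16$ be the largest power of two not exceeding $q_*$, and let $k=\lceil3s/4\rceil$.

The ratio $W_k/P$ is the probability that a binomial variable with parameters $N$ and $\tau/(1+\tau)$ is at least $k$. This variable has mean at least $0.99s$ and variance at most $s$. As $s>120$, Chebyshev's inequality gives $W_k\geq P/2$.

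Next, we check~\eqref{eq:q}. Since $\tau<e^{-4}$, we have $P\leq e^s\leq\tau^{-s/4}$. Together with $\epsilon^{-2}\leq\tau^{-s/2}$, this gives
\[
300^2q\leq\tau^{-s}=e^{N\tau\log(1/\tau)}\leq e^{N/16},\qquad 300^2q\,\tau^k\leq P\,\tau^{k-3s/4}\leq2W_k .
\]
So Lemma~\ref{lem:hard} applies. Both $P$ and $\sqrt{qQH}$ are at most $P/(300\epsilon)$, and hence
\[
\frac{W_k}{4A}\geq\frac{300\epsilon}{112}>2\epsilon,\qquad\Bigl(\frac{W_k}{4A}\Bigr)^2>2\epsilon^2 .
\]
By~\eqref{eq:transfer}, the $q\times q$ matrix $(f(y_i,x_j))$ has $\epsilon$-rank at least $q/4-1$ in the nice case. It has $\epsilon^2$-rank at least $q/4-1$ in the doubly nice case.

Let $\mathcal A$ and $\mathcal B$ pick $y_i$ and $x_j$ with uniformly random indices. Since $m,n\geq8q$, the expected number of rows and columns of this $q\times q$ matrix that are never sampled is at most $2qe^{-8}$. This number is at most $q/8$ with probability at least $1-16e^{-8}>0.99$. In that event, the $\epsilon$-rank (respectively, $\epsilon^2$-rank) of $X$ is at least $q/8-1\geq q/16\geq q_*/32$.
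\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
For fixed $t$ and large $N$, condition~\eqref{eq:range} holds, $\tau^{s/4}\leq N^{-s/10}$, and both $H$ and $\Lambda_0$ are $\mathcal O(N\log N)$. A model that is nice with $C=1$ is nice for every $C\geq1$. Now apply~\eqref{eq:main}, and apply~\eqref{eq:lower} with $m$ and $n$ large.
\end{proof}

The same two bounds give the threshold described in the introduction.

\begin{corollary}\label{cor:threshold}
Fix $R,M>0$, $C\geq1$, $0<\epsilon\leq1/300$, and $0<\eta<1$. Let $n\to\infty$, and put $N_*=(\log n)^2/(2MR)^2$. Consider nice LVMs with parameters $(N,R,C,M)$. If $N\leq(1-\eta)N_*$, then all of their $n\times n$ matrices have $\epsilon\|f\|$-rank $\mathcal O(n^{1-\eta/2}\log n)$. If $N\geq(1+\eta)N_*$, then for one of these models the $\epsilon\|f\|$-rank is at least $c_0n$ with probability at least $0.99$.
\end{corollary}
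\begin{proof}
In the first case, $e^{2s}\leq n^{\sqrt{1-\eta}}\leq n^{1-\eta/2}$. In the second, the last term in~\eqref{eq:lower} is $e^{(2-o(1))s}\geq n^{\sqrt{1+\eta}-o(1)}\geq n$.
\end{proof}

\section{The worst-case rank at every tolerance}\label{sec:all}
For very small $\epsilon$, the factor $\epsilon^{-2}$ is wasteful and one should take $K>0$ in~\eqref{eq:mainK}. We now show that the best choice of $K$ gives the correct exponent. Let $\rho=\rho(N,t,\epsilon)$ be the largest $\epsilon\|f\|$-rank of a matrix of any size from a nice LVM with latent dimension $N$, $C=1$, and $MR=t$. It is nondecreasing in $t$, nonincreasing in $\epsilon$, and at least one for $\epsilon<1$. Define
\[
\Psi=\max_{k\geq0}\ \min\Bigl\{\binom{N+k}k,\ \Bigl(\frac{(MR\sqrt N)^k}{k!\,\epsilon}\Bigr)^2\Bigr\}=\max_{k\geq0}\,\min\{D_k,(p_k/\epsilon)^2\}.
\]

\begin{theorem}\label{thm:all}
Let $(N,t,\epsilon)$ run through any sequence with $N\to\infty$, $s/\log N\to\infty$, and $0<\epsilon\leq1/300$. Then $\log\rho=\Theta(\log\Psi)$. If $MR/\sqrt N$ tends to $0$ or to $\infty$, then
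\[
\log\rho=(1+o(1))\log\Psi .
\]
\end{theorem}

We first record what Section~\ref{sec:lower} gives for a general degree $k$.

\begin{lemma}\label{lem:generalk}
Assume~\eqref{eq:range}, and let $0<\epsilon\leq1/300$ and $0\leq k\leq N$. Then
\[
\rho\geq c_2\min\Bigl\{e^{N/16},\ \frac{W_k}{\tau^k},\ \frac{W_k^2e^{-2t^2}}{H\epsilon^2}\Bigr\}.
\]
\end{lemma}
\begin{proof}
If $300\epsilon P>W_k$, then the last term is at most $300^2e^{2s-2t^2}/H$. The claim then follows from Theorem~\ref{thm:lower} at the tolerance $1/300$.

Otherwise, let $q$ be the largest power of two that satisfies~\eqref{eq:q} and $q\leq W_k^2/(300^2\epsilon^2QH)$. If there is none, the claim follows from $\rho\geq1$. We have $A\leq14W_k/(300\epsilon)$, so $W_k/(4A)>2\epsilon$. Lemma~\ref{lem:hard}(a) and~\eqref{eq:transfer} give $\rho\geq\max\{1,q/4-1\}\geq q/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
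Let $j=\lfloor s\rfloor$. The sequence $p_k$ is nondecreasing up to $k=j$ and then decreases to zero. Also $p_j\geq j^j/j!\geq2^{j-1}$. Let $K$ be the least integer with $K\geq j$ and $(p_K/\epsilon)^2\leq D_K$. Then $(p_K/\epsilon)^2\leq\Psi$, and the maximum that defines $\Psi$ is attained at some $k\in\{K-1,K\}$ with $k\geq j$. Fix this $k$.

If $K>j$, then $\Psi\geq D_{K-1}$. If $K=j$, then $\Psi\geq2^K$. In both cases,
\begin{equation}\label{eq:psi}
\Psi\geq\min\{D_{K-1},2^K\}\geq2^{\min(K-1,N)} .
\end{equation}
It follows that $\log N=o(\log\Psi)$. We also have $\log K=o(\log\Psi)$. This is now clear when $K\leq N^2$, and for $K>N^2$ it follows from~\eqref{eq:psi} and $D_{K-1}\geq(K/N)^N\geq K^{N/2}$.

\emph{Upper bound.} Since $s<K+1$, we have $p_{K+1}\leq p_K$ and $p_{l+1}/p_l\leq(K+1)/(K+2)$ for $l>K$. Hence $E_K\leq(K+3)p_K$. If $K>j$, use~\eqref{eq:mainK} with this $K$. If $K=j$, use~\eqref{eq:main} and $E_0\leq(2K+3)p_K$. In either case, $\rho=\mathcal O(NK^3\Psi)$, so $\log\rho\leq(1+o(1))\log\Psi$.

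\emph{Lower bound.} We have $\Psi\leq D_k$. Since $\Psi\geq1$, we also have $\epsilon\leq p_k\leq(es/k)^k$. Every subsequence has a further subsequence that falls under one of the following three cases, so it is enough to treat these.

\emph{Case 1: $k/N\to0$.} Then $\tau\to0$, and~\eqref{eq:range} holds eventually. For $k\leq N/2$,
\[
\binom Nk\geq e^{-k^2/N}\frac{N^k}{k!},\qquad D_k\leq e^{k^2/N}\frac{N^k}{k!}.
\]
Since $W_k\geq\binom Nk\tau^k$, we obtain $W_k\geq e^{-k^2/N}p_k$ and $W_k/\tau^k\geq e^{-2k^2/N}D_k$. Eventually $D_k\leq e^{N/16}$ as well. Lemma~\ref{lem:generalk} then gives
\[
\rho\geq c_2\,\Psi\,e^{-2k^2/N-2t^2}/H .
\]
Both $k^2/N$ and $t^2=s^2/N$ are $o(k)$, and $k=\mathcal O(\log\Psi)$ by~\eqref{eq:psi}. Thus $\log\rho\geq(1-o(1))\log\Psi$.

\emph{Case 2: $k\geq\eta N$ for a fixed $\eta\in(0,1)$, and $k/s\to\infty$.} Fix a small $\theta>0$, and set
\[
k'=\lfloor(1-\theta)k\rfloor,\qquad d=\Bigl\lceil\frac k{\theta N}\Bigr\rceil,\qquad \mathcal I=\{\mu\in\{0,\ldots,d-1\}^N:|\mu|\leq k'\}.
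\]
Then $Nd=\mathcal O(k)$, and eventually $d\geq\tau$. For $\mu\in\mathcal I$, let $T_\mu(x)=\prod_lT_{\mu_l}(\sqrt Nx_l)$, where $T_i$ is the Chebyshev polynomial of degree $i$. Recall that $|T_i(z)|\leq(1+2|z|)^i$ for complex $z$. On the polydisc of radius $1/\sqrt N$ about a point $x\in B$, we therefore have
\[
|T_\mu|\leq\prod_l(3+2\sqrt N|x_l|)^d\leq5^{Nd}.
\]
The derivative $\partial^\nu T_\mu$ vanishes unless $\nu\leq\mu$. When $\nu\leq\mu$, Cauchy's estimate gives
\[
|\partial^\nu T_\mu(x)|\leq\nu!\,N^{|\nu|/2}5^{Nd}\leq(d\sqrt N)^{|\nu|}5^{Nd}\leq t^{|\nu|}(d/\tau)^{k'}5^{Nd}.
\]
So $\lambda T_\mu\in\F$, where
\[
\lambda=(\tau/d)^{k'}5^{-Nd}\geq(s/k)^{(1-\theta)k}e^{-\mathcal O(k)}.
\]

Sample these functions at the $d^N$ points of $B$ for which every $\sqrt Nx_l$ is a zero of $T_d$. By the discrete orthogonality of the Chebyshev polynomials, the $|\mathcal I|$ rows are orthogonal, and each has mean square at least $\lambda^22^{-N}$. Moreover,
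\[
\epsilon\,2^{N/2}/\lambda\leq(s/k)^{\theta k}e^{\mathcal O(k)}\to0 .
\]
Lemma~\ref{lem:spectral} and~\eqref{eq:transfer} show that eventually $\rho\geq|\mathcal I|/2-1$.

Every multi-index of order at most $k'$ can be written as $\mu+d\nu$ with $\mu\in\mathcal I$ and $|\nu|\leq\theta N$. Hence $|\mathcal I|\geq D_{k'}/D_{\lfloor\theta N\rfloor}$. The sequence $\log D_l$ is concave and starts at zero, so $\log D_{k'}\geq(k'/k)\log D_k$. Also $\log D_{\lfloor\theta N\rfloor}\leq\theta N\log(e+e/\theta)$ and $\log D_k\geq\eta N\log2$. Therefore,
\[
\liminf\frac{\log\rho}{\log\Psi}\geq1-\theta-\frac{\theta\log(e+e/\theta)}{\eta\log2},
\]
and the right side tends to one as $\theta\to0$.

\emph{Case 3: $k\geq\eta N$ for a fixed $\eta>0$, and $k=\mathcal O(s)$.} Now $\tau$ is bounded away from zero, and
\[
\log\Psi\leq\log D_k\leq N\log(e+ek/N)\leq N\log(1+\tau)+\mathcal O(N).
\]
Passing to a subsequence again, either $\tau$ is bounded or $\tau\to\infty$. If $\tau$ is bounded, decrease $t$ until $\tau$ is a fixed constant not exceeding $1/100$. Theorem~\ref{thm:lower} at the tolerance $1/300$ gives $\log\rho=\Omega(N)=\Omega(\log\Psi)$.

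If $\tau\to\infty$, let $d=\lceil\tau/(2\pi)\rceil$. For $\omega,z\in\{0,\ldots,d-1\}^N$, take the functions and points
\[
g_\omega(x)=\cos\bigl(2\pi\sqrt N\langle\omega,x\rangle-\pi/4\bigr)\in\F,\qquad x_z=\frac z{d\sqrt N}\in B .
\]
The matrix $(g_\omega(x_z))$ is a multiple of the discrete Hartley matrix. Its rows are orthogonal, with mean square $1/2$. By Lemma~\ref{lem:spectral} and~\eqref{eq:transfer}, $\rho\geq d^N/2-1$. Hence $\log\rho\geq N\log\tau-\mathcal O(N)\geq(1-o(1))\log\Psi$.

A constant factor was lost only when $\tau$ stayed bounded away from both zero and infinity. This proves both assertions.
\end{proof}

\begin{remark}
Fix $MR$, and let $\log(1/\epsilon)=N^\theta$ with $1/2<\theta<1$. For $k\sim\kappa N^\theta/\log N$, the logarithms of the two terms in $\Psi$ are $((1-\theta)\kappa+o(1))N^\theta$ and $(2-(2\theta-1)\kappa+o(1))N^\theta$. They balance at $\kappa=2/\theta$, so
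\[
\rho=(1/\epsilon)^{2(1-\theta)/\theta+o(1)}.
\]
Taylor truncation alone gives the exponent $2(1-\theta)/(2\theta-1)$, and~\eqref{eq:main} gives the exponent $2$. In this range, the combined bound~\eqref{eq:mainK} is strictly better than both.
\end{remark}

\section*{Conclusion}
We asked how the rank of a nice latent variable model depends on its latent dimension. For fixed smoothness parameters and all but extremely small tolerances, the worst-case $\epsilon$-rank is $e^{2MR\sqrt N}/\epsilon^2$, up to a factor $\mathcal O(N\log N)$ in either direction. For doubly nice models, it is $e^{2MR\sqrt N}/\epsilon$ in the same sense. Smoothness alone therefore makes an $n\times n$ matrix compressible for latent dimensions up to $(\log n)^2/(2MR)^2$. Beyond that dimension, a guarantee of low rank needs further structure, such as that of the kernels in~\cite{Bud}. We have not determined the exact polynomial factor in $N$, or the sharp dependence on $C$ when $C$ grows with $N$.

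\begin{thebibliography}{99}
\bibitem{AK} N.~Alon and B.~Klartag, \emph{Optimal compression of approximate inner products and dimension reduction}, in Proc. 58th IEEE FOCS, 2017.

\bibitem{ALSV} N.~Alon, T.~Lee, A.~Shraibman, and S.~Vempala, \emph{The approximate rank of a matrix and its algorithmic applications}, in Proc. 45th ACM STOC, 2013.

\bibitem{Bud} S.~Budzinskiy, \emph{When big data actually are low-rank, or entrywise approximation of certain function-generated matrices}, arXiv:2407.03250, 2024.

\bibitem{DHLUV} M.~Demircigil, J.~Heusel, M.~L\"owe, S.~Upgang, and F.~Vermet, \emph{On a model of associative memory with huge storage capacity}, J. Stat. Phys., 168 (2017), pp.~288--299.

\bibitem{Gordon} Y.~Gordon, \emph{On Milman's inequality and random subspaces which escape through a mesh in $\reals^n$}, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988, pp.~84--106.

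\bibitem{Jain} V.~Jain, \emph{The sharp dimension bound in the Johnson--Lindenstrauss lemma}, arXiv:2608.13782, 2026.

\bibitem{KS} A.~R. Klivans and A.~A. Sherstov, \emph{Lower bounds for agnostic learning via approximate rank}, Comput. Complexity, 19 (2010), pp.~581--604.

\bibitem{NW} E.~Novak and H.~Wo\'zniakowski, \emph{Approximation of infinitely differentiable multivariate functions is intractable}, J. Complexity, 25 (2009), pp.~398--404.

\bibitem{PT} A.~Pajor and N.~Tomczak-Jaegermann, \emph{Subspaces of small codimension of finite-dimensional Banach spaces}, Proc. Amer. Math. Soc., 97 (1986), pp.~637--642.

\bibitem{Pinkus} A.~Pinkus, \emph{$n$-Widths in Approximation Theory}, Springer, 1985.

\bibitem{SS} N.~Srebro and A.~Shraibman, \emph{Rank, trace-norm and max-norm}, in Proc. 18th COLT, 2005.

\bibitem{Tem} V.~Temlyakov, \emph{Nonlinear approximation with adaptive dictionaries}, arXiv:2607.10052, 2026.

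\bibitem{UT} M.~Udell and A.~Townsend, \emph{Why are big data matrices approximately low rank?}, SIAM J. Math. Data Sci., 1 (2019), pp.~144--160.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{Vyb} J.~Vyb\'iral, \emph{Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions}, J. Complexity, 30 (2014), pp.~48--55; arXiv:1301.4794.
\end{thebibliography}

\end{document}
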